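\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\gap}{\succeq_{\rm g}}
\newcommand{\Fre}{\text{\rm Fr\'e}}

\title{A gap condition with applications to the reversed hazard rate comparison of all order statistics from two heterogeneous Fr\'echet samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bashkar, Torabi, Dolati and Belzunce used $f$-majorization of the scale parameters to compare the maxima of two independent Fr\'echet samples, with common location and shape, in the reversed hazard rate order. We extend this comparison to every order statistic. For the other ranks weak $f$-majorization alone is insufficient, and we introduce a relation between parameter vectors called gap dominance. Under gap dominance, the reversed hazard rate order of the $k$th order statistics is equivalent to their usual stochastic order and to one inequality between elementary symmetric polynomials. Gap dominance is also necessary if the order is to hold for all multiplicities of the parameters. For exponential samples the result extends Yu's hazard rate criterion, in which one sample is homogeneous, to two heterogeneous samples related by gap dominance. Under a Gumbel copula with parameter $\beta\ge2$ and the corresponding gap condition, an explicit tail inequality is necessary and sufficient. For $1<\beta<2$ this inequality is not sufficient at any rank below the maximum.
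\end{abstract}

\section{Introduction}

Order statistics describe the lifetimes of $k$-out-of-$n$ systems, and their stochastic comparison is a basic problem of reliability theory. Pledger and Proschan \cite{PP} proved that majorization of the rates of independent exponential variables gives the usual stochastic order at every rank. Boland et al.\ \cite{BEP} obtained the hazard rate order for parallel systems of two components, and showed that this does not extend to three. For further results on parallel systems with two components or two types of components, see \cite{ZB11,ZB12,YDZ}. Wang and Zhao \cite{WZ} study general parallel systems in the likelihood ratio order, and Das and Kayal \cite{DK} study second-largest order statistics. The recent papers \cite{AHO,To} treat dependent components in the usual stochastic order. The subject is surveyed in \cite{BZ}.

For a general rank, exact criteria are known when one of the two exponential samples is homogeneous. Bon and P\u{a}lt\u{a}nea \cite{BP} characterized the usual stochastic order by an inequality between elementary symmetric polynomials. The same inequality gives the hazard rate order. This is due to Khaledi and Kochar \cite{KK} for the maximum, to P\u{a}lt\u{a}nea \cite{Pa} for the second order statistic, and to Yu \cite{Yu} for every rank. Yu's theorem is the closest earlier result that we know. For two heterogeneous samples, Boland and Proschan \cite{BoP} obtained the hazard rate order at every rank when each component of one sample dominates each component of the other in that order.

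Fr\'echet samples were compared by Gupta et al.\ \cite{GPK}. Bashkar et al.\ \cite[Theorem 3.1]{BTDB} strengthened their result by showing that, for suitable $f$, weak $f$-majorization of the scale parameters orders the maxima in the reversed hazard rate order. A decreasing transformation turns this order for Fr\'echet samples into the hazard rate order for exponential samples, so the two lines of work concern the same problem.

In this paper both samples are heterogeneous and the rank is arbitrary. We assume that certain gaps between the parameters of the first sample are at least as wide as the corresponding gaps of the second. Under this condition, Theorem \ref{main} gives a necessary and sufficient criterion for the reversed hazard rate order. It contains Theorem 3.1 of \cite{BTDB}, since no gap condition is needed for the maximum. It also contains Yu's hazard rate criterion and the exponential case of the Boland--Proschan theorem, since the gap condition holds automatically in both settings.

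The rest of the paper runs as follows. Section 2 recalls the orders that we use, defines gap dominance and proves the lemmas. Section 3 treats the Fr\'echet distribution, the Weibull scale model, the exponentiated scale model, and Fr\'echet samples with a Gumbel copula. Section 4 concludes.

Monotonicity is always meant in the weak sense. We write $X_{k:n}$ for the $k$th smallest of $X_1,\dots,X_n$, and $x_{(1)}\le\dots\le x_{(n)}$ for the ordered coordinates of $\bx$. Functions, powers, minima $\wedge$, maxima $\vee$ and the parts $x^{\pm}=(\pm x)\vee0$ act on vectors coordinatewise. The $m$th elementary symmetric polynomial is $e_m$, with $e_0=1$, and with $e_m=0$ if $m$ is negative or exceeds the number of variables.

\section{Preliminaries on majorization and gap dominance}

We begin with the stochastic orders; see \cite{SS} for their properties.

\begin{definition}
Let $X$ and $Y$ have distribution functions $F$ and $G$ and survival functions $\overline F$ and $\overline G$. Then $X$ is smaller than $Y$ in the
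\begin{itemize}
\item[(i)] usual stochastic order, $X\le_{\rm st}Y$, if $\overline F\le\overline G$;
\item[(ii)] hazard rate order, $X\le_{\rm hr}Y$, if $\overline F(y)\overline G(x)\le\overline F(x)\overline G(y)$ for $x\le y$;
\item[(iii)] reversed hazard rate order, $X\le_{\rm rh}Y$, if $F(y)G(x)\le F(x)G(y)$ for $x\le y$;
\item[(iv)] star order, $X\le_*Y$, if both are positive and $G^{-1}(F(x))/x$ increases in $x>0$.
\end{itemize}
\end{definition}

Conditions (ii) and (iii) say that $\overline G/\overline F$ and $G/F$, respectively, are increasing. Each implies (i).

Following \cite{MOA}, we write $\bx\stackrel{\rm w}{\succeq}\by$ if $\sum_{i\le m}x_{(i)}\le\sum_{i\le m}y_{(i)}$ for all $m$, and $\bx\succeq_{\rm w}\by$ if $\sum_{i\ge m}x_{(i)}\ge\sum_{i\ge m}y_{(i)}$ for all $m$. The weak $f$-majorizations $\bx\stackrel{\rm wf}{\succeq}\by$ and $\bx\succeq_{\rm wf}\by$ of \cite{BTDB} are these two relations applied to $f(\bx)$ and $f(\by)$. Our new notion is the following.

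\begin{definition}\label{gapdef}
For $\bx,\by\in(0,\infty)^n$, we say that $\bx$ \emph{gap dominates} $\by$, and write $\bx\gap\by$, if
\[
x_{(l)}-x_{(i)}\ \ge\ y_{(l)}-y_{(i)}\qquad\text{for all } i<l\text{ such that }x_{(l)}>y_{(i)} .
\]
\end{definition}

The relation holds whenever $x_{(i)}-y_{(i)}$ increases in $i$, which is the dispersive order of the two empirical distributions. In particular it holds when $\by$ is constant. It also holds when $x_{(n)}\le y_{(1)}$. It is preserved when a small positive constant is subtracted from all coordinates of $\bx$. Moreover,
\begin{equation}\label{pospart}
\bx\gap\by\quad\Longrightarrow\quad (x_{(i)}-y_{(i)})^+\text{ is increasing in }i .
\end{equation}
Indeed, if $x_{(i)}>y_{(i)}$ and $l>i$, then $x_{(l)}>y_{(i)}$, and so $x_{(l)}-y_{(l)}\ge x_{(i)}-y_{(i)}$.

For the rest of this section fix $1\le k\le n$. For $\bth\in(0,\infty)^n$ and $t>0$, let $\Psi(t;\bth)=\Psi_k(t;\bth)$ be the probability that at least $k$ of $n$ independent events occur, where the events have probabilities $e^{-\theta_1t},\dots,e^{-\theta_nt}$. This is the survival function of the $(n-k+1)$th order statistic of independent exponential variables with rates $\theta_i$. Considering the events that fail to occur, we get
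\begin{equation}\label{small}
1-\Psi(t;\bth)=e_{n-k+1}(\bth)\,t^{n-k+1}+O(t^{n-k+2}),\qquad t\downarrow0 .
\end{equation}

For $\bw\in(0,\infty)^n$, let $\bw^{[i]}$ be $\bw$ with its $i$th coordinate deleted, and put
\[
\eta(\bw)=\frac{e_k(\bw)}{\sum_{m\ge k}e_m(\bw)},\qquad
\pi_i(\bw)=\frac{w_ie_{k-1}(\bw^{[i]})}{e_k(\bw)},\qquad
\pi_B=\sum_{i\in B}\pi_i .
\]
The $\pi_i$ are positive, homogeneous of degree $0$, and have sum $k$. Suppose that $w_i=1/(e^{\theta_it}-1)$, the odds of the $i$th event. Then $\eta\pi_i\Psi$ is the probability that the $i$th event and exactly $k-1$ others occur. Differentiating $\Psi$, which is affine in the probability of each event, gives
\begin{equation}\label{deriv}
\frac{\partial\Psi}{\partial\theta_i}=-t\,\eta(\bw)\pi_i(\bw)\Psi<0,\qquad
R(t;\bth):=-\frac{\partial\log\Psi}{\partial t}=\eta(\bw)\sum_{i=1}^n\theta_i\pi_i(\bw).
\end{equation}
The $\pi_i$ are the inclusion probabilities of rejective sampling \cite{Ha}. The next lemma collects standard consequences of Newton's inequalities.

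\begin{lemma}\label{newton}
\begin{itemize}
\item[(i)] $\eta$ is decreasing in every coordinate.
\item[(ii)] $\pi_B$ is increasing in $w_r$ if $r\in B$, and decreasing in $w_r$ if $r\notin B$.
\item[(iii)] If $w_i\ge w_l$, then $\pi_l/\pi_i$ is decreasing in $w_r$ for $r\notin\{i,l\}$.
\end{itemize}
\end{lemma}

\begin{proof}
With $b_m=e_m(\bw^{[r]})$, Newton's inequality gives
\[
\frac{\partial}{\partial w_r}\frac{e_{m+1}(\bw)}{e_m(\bw)}=\frac{b_m^2-b_{m-1}b_{m+1}}{e_m(\bw)^2}\ge0 .
\]
Thus $e_{m+1}/e_m$ is increasing, in any number of variables, and (i) follows. Since
\[
\frac1{\pi_i}=1+\frac{e_k(\bw^{[i]})}{w_ie_{k-1}(\bw^{[i]})},
\]
$\pi_i$ decreases in $w_r$ for $r\ne i$. Together with $\pi_B=k-\pi_{B^c}$, this gives (ii).

Part (iii) is trivial if $k=n$ or $i=l$. Otherwise let $\rho$ be the ratio $e_{k-2}/e_{k-1}$ in the variables other than $w_i,w_l$. Then
\[
\frac{\pi_l}{\pi_i}=\frac{w_l}{w_i}\cdot\frac{1+w_i\rho}{1+w_l\rho}.
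\]
This increases in $\rho$, and $\rho$ decreases in $w_r$.
\end{proof}

The individual ratios $\pi_l/\pi_i$ need not be monotone in $t$. They become monotone after summation over the largest rates.

\begin{lemma}\label{ratio}
Let $0<\theta_1\le\dots\le\theta_n$ and $w_l=1/(e^{\theta_lt}-1)$. If $U=\{r,\dots,n\}$ and $i<r$, then $\pi_U/\pi_i$ is decreasing in $t$.
\end{lemma}

\begin{proof}
We have $dw_l/dt=-c_lw_l$, where $c_l=\theta_l/(1-e^{-\theta_lt})$ increases in $l$. On functions of $\bw$ that are homogeneous of degree $0$, Euler's identity gives
\[
D_m:=\sum_{l\le m}w_l\frac{\partial}{\partial w_l}=-\sum_{l>m}w_l\frac{\partial}{\partial w_l},
\qquad
\frac{d}{dt}=\sum_{m=1}^{n-1}(c_{m+1}-c_m)D_m .
\]
It therefore suffices to prove $D_m(\pi_U/\pi_i)\le0$ for each $m$.

If $m<i$, this follows from Lemma \ref{newton}(iii), because $w_i\ge w_l$ for $l\in U$. If $m\ge i$, we use Lemma \ref{newton}(ii). The second expression for $D_m$ gives $D_m\pi_i\ge0$. Also $D_m\pi_U\le0$, by the first expression when $m<r$ and by the second when $m\ge r$.
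\end{proof}

We deduce a single crossing property.

\begin{lemma}\label{cross}
Let $\bth,\bth^*\in(0,\infty)^n$, and suppose that $(\theta_{(i)}-\theta^*_{(i)})^+$ is increasing in $i$.
\begin{itemize}
\item[(i)] If $\Psi(t;\bth)\ge\Psi(t;\bth^*)$ for some $t>0$, then $\Psi(u;\bth)\ge\Psi(u;\bth^*)$ for all $u\ge t$.
\item[(ii)] $\Psi(u;\bth)\ge\Psi(u;\bth^*)$ for all $u>0$ if and only if $e_{n-k+1}(\bth)\le e_{n-k+1}(\bth^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Arrange both vectors increasingly and put $\bd=\bth-\bth^*$. By \eqref{deriv}, the claim is clear if $\bd^+=0$, and its premise is impossible if $\bd^+\ne0$ and $\bd^-=0$. So let both parts be nonzero, and set
\[
g(a,b;u)=\Psi(u;\bth^*-a\bd^-+b\bd^+),\qquad (a,b)\in[0,1]^2 .
\]
The parameter vector here is a convex combination of $\bth^*$, $\bth\wedge\bth^*$, $\bth\vee\bth^*$ and $\bth$. Hence it is positive and increasingly arranged. By \eqref{deriv}, the partial derivatives satisfy $g_a>0>g_b$, and
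\[
K(a,b;u):=-\frac{g_b}{g_a}=\frac{\sum_l\delta_l^+\pi_l}{\sum_i\delta_i^-\pi_i}.
\]
The increasing vector $\bd^+$ is a nonnegative combination of indicators of sets $U=\{r,\dots,n\}$, each lying to the right of the support of $\bd^-$. By Lemma \ref{ratio}, each ratio $\sum_i\delta_i^-\pi_i/\pi_U$ increases in $u$. Therefore $K$ decreases in $u$.

For $b\in[0,1]$ we have
\[
g(0,b;t)\le g(0,0;t)\le g(1,1;t)\le g(1,b;t).
\]
Thus there is a unique $a(b)\in[0,1]$ with $g(a(b),b;t)=g(0,0;t)$. We have $a(0)=0$, and the implicit function theorem gives $a'(b)=K(a(b),b;t)$. For $u\ge t$,
\[
\frac{d}{db}\,g(a(b),b;u)=g_a(a(b),b;u)\,\bigl[K(a(b),b;t)-K(a(b),b;u)\bigr]\ge0 .
\]
Consequently $g(1,1;u)\ge g(a(1),1;u)\ge g(0,0;u)$, which is the claim.

(ii) Necessity follows from \eqref{small}. For sufficiency, subtract a small $\varepsilon>0$ from every $\theta_i$. This preserves the hypothesis of the lemma and makes the polynomial inequality strict. By \eqref{small}, the premise of (i) then holds for all small $t$. Apply (i) and let $\varepsilon\downarrow0$.
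\end{proof}

The next lemma is our main tool. Under gap dominance, an inequality between the survival functions at one point forces an inequality between the hazard rates at that point.

\begin{lemma}\label{key}
Let $\bth\gap\bth^*$ and $t>0$. If $\Psi(t;\bth)\ge\Psi(t;\bth^*)$, then $R(t;\bth)\le R(t;\bth^*)$, and $\Psi(u;\bth)/\Psi(u;\bth^*)$ is increasing in $u\ge t$.
\end{lemma}

\begin{proof}
Arrange both vectors increasingly. For $c\ge0$ let
\[
\tilde\theta_i=(\theta_i+c)\wedge(\theta_i\vee\theta_i^*),\qquad
d_i=\tilde\theta_i-\theta_i=c\wedge(\theta_i^*-\theta_i)^+ .
\]
The vector $\tilde\bth$ is increasingly arranged. It equals $\bth$ for $c=0$ and $\bth\vee\bth^*$ for large $c$. By continuity we can choose $c$ so that $\Psi(t;\tilde\bth)=\Psi(t;\bth^*)$. We prove that
\begin{equation}\label{two}
R(t;\bth)\le R(t;\tilde\bth)\le R(t;\bth^*).
\end{equation}

The vector $(\tilde\bth-\bth^*)^+=(\bth-\bth^*)^+$ is increasing by \eqref{pospart}. Lemma \ref{cross}(i) gives $\Psi(u;\tilde\bth)\ge\Psi(u;\bth^*)$ for $u\ge t$, with equality at $u=t$. Taking right derivatives at $t$ proves the second inequality in \eqref{two}.

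For the first inequality, observe that
\begin{equation}\label{incr}
\tilde\theta_i<\theta_l\quad\Longrightarrow\quad d_l\le d_i .
\end{equation}
This is clear if $d_i=c$. Otherwise $\tilde\theta_i=\theta_i\vee\theta_i^*$, so $i<l$ and $\theta_l>\theta_i^*$. Gap dominance then gives $\theta_l^*-\theta_l\le\theta_i^*-\theta_i$, and \eqref{incr} follows.

Let $\bw$ and $\tilde\bw$ be the vectors of odds at time $t$ for $\bth$ and $\tilde\bth$, and put
\[
z_i=\frac{w_i}{\tilde w_i}=1+\frac{e^{d_it}-1}{1-e^{-\theta_it}}\ \ge1 .
\]
Fix $y>0$, and let $U=\{l:\theta_l>y\}$ and $\tilde U=\{l:\tilde\theta_l>y\}$, so that $U\subseteq\tilde U$. We claim that
\begin{equation}\label{level}
\pi_U(\bw)\le\pi_{\tilde U}(\tilde\bw).
\end{equation}
We may assume that $U$ is nonempty. If $l\in U$ and $i\notin\tilde U$, then $\theta_i\le\tilde\theta_i\le y<\theta_l$. Hence $d_l\le d_i$ by \eqref{incr}, and so $z_l\le z_i$. Put
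\[
z=\max_{l\in U}z_l,\qquad B=\{i\in\tilde U:z_i\le z\}.
\]
Then $U\subseteq B\subseteq\tilde U$, and $z_i\ge z$ for every $i\notin B$. Thus $z\tilde w_i\ge w_i$ on $B$ and $z\tilde w_i\le w_i$ off $B$. Lemma \ref{newton}(ii) and homogeneity give
\[
\pi_U(\bw)\le\pi_B(\bw)\le\pi_B(z\tilde\bw)=\pi_B(\tilde\bw)\le\pi_{\tilde U}(\tilde\bw),
\]
which is \eqref{level}. Integrating over $y>0$ yields $\sum_i\theta_i\pi_i(\bw)\le\sum_i\tilde\theta_i\pi_i(\tilde\bw)$. Since $\tilde\bw\le\bw$, Lemma \ref{newton}(i) gives $\eta(\bw)\le\eta(\tilde\bw)$. By \eqref{deriv}, this completes the proof of \eqref{two}.

Finally, by \eqref{pospart} and Lemma \ref{cross}(i), the premise of the lemma holds at every $u\ge t$. Hence $R(u;\bth)\le R(u;\bth^*)$ for all such $u$, which is the last assertion.
\end{proof}

For dependent samples we need two facts about positive stable laws. The first is a theorem of Simon \cite{Si}. The second follows from a representation of Kanter \cite{Ka}.

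\begin{lemma}\label{stable}
Let $0<a<1$, and let $V>0$ satisfy $Ee^{-sV}=e^{-s^a}$ for $s\ge0$.
\begin{itemize}
\item[(i)] If $a\le1/2$, then $\log V$ has a positive log-concave density on $\mathbb R$.
\item[(ii)] For every $a$, the distribution function of $\log V$ is log-concave.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), see \cite{Si}. Kanter's representation states that $\log V$ has the law of $a^{-1}A(\xi)-a^{-1}(1-a)\log L$. Here $\xi$ is uniform on $(0,\pi)$, $L$ is an independent standard exponential variable, and
\[
A(u)=a\log\sin(au)+(1-a)\log\sin((1-a)u)-\log\sin u .
\]
The product formula for the sine gives $-\log(\sin u/u)=\sum_{m\ge1}\kappa_mu^{2m}$ with $\kappa_m>0$. Hence
\[
A(u)=A(0+)+\sum_{m\ge1}\kappa_m\bigl(1-a^{2m+1}-(1-a)^{2m+1}\bigr)u^{2m}
\]
is strictly increasing and convex, and $A(\pi-)=\infty$. The distribution function of $A(\xi)$ is therefore concave on its support, and so it is log-concave. Since $\log L$ has a log-concave density and convolution preserves log-concavity \cite{Pr}, (ii) follows.
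\end{proof}

\section{Applications to the comparison of order statistics}

\subsection{Comparison of order statistics for the Fr\'echet distribution}

We write $X\sim\Fre(\mu,\lambda,\alpha)$, with $\mu\in\mathbb R$ and $\lambda,\alpha>0$, if $X$ has distribution function $\exp\{-\lambda^\alpha(x-\mu)^{-\alpha}\}$ for $x>\mu$. The following is our main result.

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ and $X_1^*,\dots,X_n^*$ be two samples of independent variables with $X_i\sim\Fre(\mu,\lambda_i,\alpha)$ and $X_i^*\sim\Fre(\mu,\lambda_i^*,\alpha)$. Put $\bth=\bl^\alpha$ and $\bth^*=(\bl^*)^\alpha$. Fix $1\le k\le n$, and if $k<n$ assume that $\bth\gap\bth^*$. Then the following are equivalent:
\begin{itemize}
\item[(i)] $X_{k:n}\le_{\rm rh}X^*_{k:n}$;
\item[(ii)] $X_{k:n}\le_{\rm st}X^*_{k:n}$;
\item[(iii)] $e_{n-k+1}(\bth)\le e_{n-k+1}(\bth^*)$.
\end{itemize}
For the equivalence of (ii) and (iii) it is enough that $(\theta_{(i)}-\theta^*_{(i)})^+$ be increasing in $i$.
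\end{theorem}

\begin{proof}
For $x>\mu$ we have $P(X_{k:n}\le x)=\Psi_k(t;\bth)$, where $t=(x-\mu)^{-\alpha}$ decreases in $x$. Thus (i) says that $\Psi_k(t;\bth)/\Psi_k(t;\bth^*)$ increases in $t$, and (ii) says that this ratio is at least $1$.

For $k=n$ the ratio is $\exp\{t(e_1(\bth^*)-e_1(\bth))\}$, and the result is immediate. For $k<n$, the equivalence of (ii) and (iii) follows from \eqref{pospart} and Lemma \ref{cross}(ii). Lemma \ref{key} shows that (ii) implies (i), and the converse always holds.
\end{proof}

The elementary case $k=n$ already covers Theorem 3.1 of \cite{BTDB}. The next corollary shows that, under gap dominance, the conclusion of that theorem passes from the maximum to all ranks.

\begin{corollary}\label{allk}
For the samples of Theorem \ref{main}, suppose that $\bth\gap\bth^*$. Then $X_{k:n}\le_{\rm rh}X^*_{k:n}$ for all $k$ if and only if $\sum_i\lambda_i^\alpha\le\sum_i(\lambda_i^*)^\alpha$. This inequality holds in each of the following cases, where $f$ is continuous and strictly monotone and $h=(f^{-1})^\alpha$:
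\begin{itemize}
\item[(a)] $f$ is increasing, $h$ is concave and $\bl\stackrel{\rm wf}{\succeq}\bl^*$;
\item[(b)] $f$ is decreasing, $h$ is concave and $\bl\succeq_{\rm wf}\bl^*$;
\item[(c)] $f$ is increasing, $h$ is convex and $\bl^*\succeq_{\rm wf}\bl$;
\item[(d)] $f$ is decreasing, $h$ is convex and $\bl^*\stackrel{\rm wf}{\succeq}\bl$.
\end{itemize}
\end{corollary}

\begin{proof}
Necessity is the case $k=n$. Conversely, by \eqref{pospart}, the positive differences $\theta_{(i)}-\theta^*_{(i)}$ come after all the nonpositive ones. If their total is nonpositive, so is every initial partial sum, that is, $\bth\stackrel{\rm w}{\succeq}\bth^*$. Each $e_m$ is increasing and Schur-concave on $(0,\infty)^n$. Hence $e_m(\bth)\le e_m(\bth^*)$ for all $m$ \cite[3.F.1 and 3.A.8]{MOA}, and Theorem \ref{main} applies. In cases (a)--(d), Theorem 5.A.2 of \cite{MOA} gives $\sum_ih(f(\lambda_i))\le\sum_ih(f(\lambda_i^*))$.
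\end{proof}

Cases (a)--(d) are the four cases of \cite[Theorem 3.1]{BTDB}, with the samples named so that the unstarred one is smaller. Theorem \ref{main} also applies when the maxima are ordered in the opposite direction.

\begin{example}
Let $\alpha=1$, $\bl=(1,2,12)$ and $\bl^*=(2,4,5)$. Then $\bl\gap\bl^*$. The first gap of $\bl$ is the shorter one, but this pair is exempt in Definition \ref{gapdef}. The values of $(e_1,e_2,e_3)$ are $(15,38,24)$ and $(11,38,40)$. Hence $X_{1:3}\le_{\rm rh}X^*_{1:3}$ and $X_{2:3}\le_{\rm rh}X^*_{2:3}$, whereas $X_{3:3}\ge_{\rm rh}X^*_{3:3}$.
\end{example}

The next example shows that weak $f$-majorization alone is insufficient at every rank $k<n$, whichever monotone $f$ is used.

\begin{example}
Let $1\le k<n$. Let $\bth$ consist of $k$ ones followed by $n-k$ twos, and obtain $\bth^*$ by changing the last coordinate to $3$. The scale vectors are ordered coordinatewise, so they are comparable in both weak $f$-majorizations for every monotone $f$. As $t\to\infty$, both $\Psi_k(t;\bth)$ and $\Psi_k(t;\bth^*)$ equal $e^{-kt}(1+O(e^{-t}))$. Their ratio thus tends to $1$ at both $0$ and $\infty$, and it exceeds $1$ in between by \eqref{deriv}. So $X_{k:n}$ and $X^*_{k:n}$ are not comparable in the reversed hazard rate order.
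\end{example}

Now regard the parameters as component types that may be used any number of times. In this setting gap dominance is necessary, and we obtain a characterization with no prior assumption on the scale vectors.

\begin{theorem}\label{types}
Fix $\mu$, $\alpha$ and $\bl,\bl^*\in(0,\infty)^n$. Given nonnegative integers $m_1,\dots,m_n$ with sum $N\ge1$, form two samples of $N$ independent variables, in which the laws $\Fre(\mu,\lambda_{(i)},\alpha)$ and $\Fre(\mu,\lambda^*_{(i)},\alpha)$, respectively, are used $m_i$ times. Then $X_{k:N}\le_{\rm rh}X^*_{k:N}$ for all $m_1,\dots,m_n$ and all $k\le N$ if and only if
\[
\lambda_{(i)}\le\lambda^*_{(i)}\ \text{ for all } i\qquad\text{and}\qquad\bl^\alpha\gap(\bl^*)^\alpha .
\]
\end{theorem}

\begin{proof}
Both conditions are inherited by the parameter vectors of length $N$, so sufficiency follows from Theorem \ref{main}.

For necessity, write $\theta_i=\lambda_{(i)}^\alpha$ and $\theta_i^*=(\lambda^*_{(i)})^\alpha$. The case $N=1$ gives $\theta_i\le\theta_i^*$. Suppose that gap dominance fails. Then for some $i<l$,
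\[
\theta_l>\theta_i^*\qquad\text{and}\qquad0<\theta_l-\theta_i<\theta_l^*-\theta_i^* .
\]
Choose $\tau$ with
\[
\max\Bigl\{\frac1{\theta_l},\frac1{\theta_l^*-\theta_i^*}\Bigr\}<\tau<\frac1{\theta_l-\theta_i}.
\]
Take one component of type $i$ and $M$ components of type $l$. Let $k=1$ and $t=\tau\log M$, and let $M\to\infty$. For $k=1$, the weights $\pi$ in \eqref{deriv} are proportional to the odds.

In the first sample, $w_i\sim M^{-\tau\theta_i}$ and $Mw_l\sim M^{1-\tau\theta_l}$. Their sum $s$ tends to $0$, so $1\ge\eta\ge s/(e^s-1)\to1$. Also $Mw_l/w_i\to\infty$. Hence $R\to\theta_l$. In the second sample $Mw_l^*/w_i^*\to0$ and $\eta\le1$, so the corresponding rate satisfies $\limsup R^*\le\theta_i^*<\theta_l$. For large $M$ this contradicts $X_{1:N}\le_{\rm rh}X^*_{1:N}$, which requires $R\le R^*$.
\end{proof}

\subsection{Comparison of order statistics for the Weibull scale model}

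In the scale model, $X_i$ has distribution function $G(\lambda_ix)$. We take $G(x)=1-e^{-x^p}$ with $p>0$, so that $p=1$ gives exponential samples.

\begin{theorem}\label{weib}
Let $X_1,\dots,X_n$ and $X^*_1,\dots,X^*_n$ be two samples of independent Weibull variables with common shape $p$ and parameters $\bl$ and $\bl^*$. Put $\bth=\bl^p$ and $\bth^*=(\bl^*)^p$, and fix $1\le j\le n$.
\begin{itemize}
\item[(i)] If $\bth\gap\bth^*$, then
\[
X_{j:n}\ge_{\rm hr}X^*_{j:n}\iff X_{j:n}\ge_{\rm st}X^*_{j:n}\iff e_j(\bth)\le e_j(\bth^*).
\]
\item[(ii)] If $\lambda_{(i)}/\lambda^*_{(i)}$ is increasing in $i$, then $X_{j:n}\ge_*X^*_{j:n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ and $F^*$ be the distribution functions of the two order statistics, and put $k=n-j+1$. Then $\overline F(x)=\Psi_k(x^p;\bth)$ and $\overline{F^*}(x)=\Psi_k(x^p;\bth^*)$. Part (i) follows from \eqref{pospart} and Lemmas \ref{cross}(ii) and \ref{key}.

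For (ii), let $Q=F^{-1}\circ F^*$, fix $x>0$, and put $c=Q(x)/x$. Then $\Psi_k(x^p;c^p\bth)=\Psi_k(x^p;\bth^*)$. The sequence
\[
(c^p\theta_{(i)}-\theta^*_{(i)})^+=\theta^*_{(i)}\bigl(c^p\theta_{(i)}/\theta^*_{(i)}-1\bigr)^+
\]
is increasing. For $y\ge x$, Lemma \ref{cross}(i) therefore gives $\overline F(cy)\ge\overline{F^*}(y)=\overline F(Q(y))$. Thus $Q(y)/y\ge c=Q(x)/x$.
\end{proof}

Both hypotheses hold automatically when $\bl^*$ is constant. In that case, with $p=1$, we recover the hazard rate assertion of Theorem 1 of Yu \cite{Yu} and his Theorem 2. Earlier star order comparisons of two heterogeneous samples concern multiple-outlier models \cite{KX} and extreme order statistics \cite{DYL}.

\subsection{Comparison of order statistics for the exponentiated scale model}

Let $G$ be an absolutely continuous distribution function on $(0,\infty)$. We write $X\sim{\rm ES}(\alpha,\lambda)$ if $X$ has distribution function $G(\lambda x)^\alpha$. For a fixed $\lambda$ this is the proportional reversed hazard rate model. Bashkar et al.\ \cite{BTDB} compared the extremes of such samples. Our criterion applies to every rank, with no further condition on $G$.

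\begin{corollary}
Let $X_i\sim{\rm ES}(\alpha_i,\lambda)$ and $X_i^*\sim{\rm ES}(\alpha_i^*,\lambda)$, $i=1,\dots,n$, be two samples of independent variables. If $\boldsymbol\alpha\gap\boldsymbol\alpha^*$, then for each $k$
\[
X_{k:n}\le_{\rm rh}X^*_{k:n}\iff X_{k:n}\le_{\rm st}X^*_{k:n}\iff e_{n-k+1}(\boldsymbol\alpha)\le e_{n-k+1}(\boldsymbol\alpha^*).
\]
\end{corollary}

\begin{proof}
Here $P(X_{k:n}\le x)=\Psi_k(t;\boldsymbol\alpha)$ with $t=-\log G(\lambda x)$, where $\Psi_k$ is extended continuously to $[0,\infty]$. Since $t$ decreases in $x$ and takes every value in $(0,\infty)$, the proof of Theorem \ref{main} applies.
\end{proof}

\subsection{Dependent samples with Gumbel structure}

The Gumbel copula with parameter $\beta\ge1$ is the Archimedean copula with generator $\phi(s)=\exp(-s^{1/\beta})$. The value $\beta=1$ gives independence. We write $\boldsymbol X\sim\Fre(\mu,\bl,\alpha;\beta)$ for a vector with this copula and marginals $\Fre(\mu,\lambda_i,\alpha)$. This is the logistic model of multivariate extreme value theory.

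Fix $k$ and $\beta>1$. Put $a=1/\beta$ and $\bth=\bl^{\alpha\beta}$. For $B\subseteq\{1,\dots,n\}$ with $|B|\ge k$, let
\[
\theta_B=\sum_{i\in B}\theta_i,\qquad c_B=(-1)^{|B|-k}\binom{|B|-1}{k-1}.
\]
All sums over $B$ below range over these sets. With $t=(x-\mu)^{-\alpha\beta}$ we have $P(X_i\le x,\ i\in B)=e^{-(t\theta_B)^a}$. Inclusion--exclusion gives $\Psi_k(t;\bth)=\sum_Bc_Be^{-t\theta_B}$ and
\begin{equation}\label{Phi}
P(X_{k:n}\le x)=\Phi(t;\bth):=\sum_Bc_Be^{-(t\theta_B)^a}=E\,\Psi_k(Vt;\bth),
\end{equation}
where $V$ is as in Lemma \ref{stable}. Define the tail coefficient
\[
\chi_k(\bth)=\sum_Bc_B\theta_B^{\,a}=\lim_{x\to\infty}(x-\mu)^\alpha P(X_{k:n}>x).
\]
By scaling, $\int_0^\infty(1-e^{-ys})s^{-1-a}ds=C_1y^a$ for a constant $C_1>0$. Since $\sum_Bc_B=1$, it follows that
\begin{equation}\label{chi}
C_1\chi_k(\bth)=\int_0^\infty\bigl(1-\Psi_k(s;\bth)\bigr)s^{-1-a}\,ds .
\end{equation}
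In particular, $\chi_k$ is strictly increasing in each coordinate.

\begin{theorem}\label{gumbel}
Let $\beta>1$, $\boldsymbol X\sim\Fre(\mu,\bl,\alpha;\beta)$ and $\boldsymbol X^*\sim\Fre(\mu,\bl^*,\alpha;\beta)$. Put $\bth=\bl^{\alpha\beta}$ and $\bth^*=(\bl^*)^{\alpha\beta}$, and fix $1\le k\le n$.
\begin{itemize}
\item[(i)] If $\bth\gap\bth^*$ and $e_{n-k+1}(\bth)\le e_{n-k+1}(\bth^*)$, then $X_{k:n}\le_{\rm rh}X^*_{k:n}$.
\item[(ii)] If $\beta\ge2$ and $\bth\gap\bth^*$, then
\[
X_{k:n}\le_{\rm rh}X^*_{k:n}\iff X_{k:n}\le_{\rm st}X^*_{k:n}\iff\chi_k(\bth)\le\chi_k(\bth^*).
\]
\item[(iii)] If $1<\beta<2$ and $k<n$, there are scale vectors with $\bth\gap\bth^*$ and $\chi_k(\bth)=\chi_k(\bth^*)$ for which $X_{k:n}\le_{\rm st}X^*_{k:n}$ fails.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\Psi,\Phi$ and $\Psi^*,\Phi^*$ for the functions belonging to $\bth$ and $\bth^*$. The reversed hazard rate order means that $\Phi/\Phi^*$ increases in $t$. The usual stochastic order means that $\Phi\ge\Phi^*$.

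(i) Let $W$ and $W^*$ be independent of $V$, with survival functions $\Psi$ and $\Psi^*$. Lemmas \ref{cross}(ii) and \ref{key} give $\log W\ge_{\rm hr}\log W^*$. The hazard rate order is preserved by adding an independent variable with a log-concave survival function \cite[Lemma 1.B.3]{SS}. By Lemma \ref{stable}(ii), $-\log V$ is such a variable. Hence $W/V\ge_{\rm hr}W^*/V$. By \eqref{Phi}, these two variables have survival functions $\Phi$ and $\Phi^*$.

(ii) The two forward implications are clear. For the remaining implication, assume first that $\chi_k(\bth)<\chi_k(\bth^*)$. Then $\Phi(t)>\Phi^*(t)$ for all small $t>0$. We use the variation diminishing argument of total positivity \cite{Kar} to show that, for every $c\ge1$ and $0<t<u$,
\begin{equation}\label{persist}
\Phi(t)\ge c\,\Phi^*(t)\quad\Longrightarrow\quad\Phi(u)\ge c\,\Phi^*(u).
\end{equation}

Let $g=\Psi-c\Psi^*$. By Lemma \ref{key}, there is $s_0\in[0,\infty]$ such that $g<0$ on $(0,s_0)$ and $g\ge0$ on $(s_0,\infty)$. If $s_0$ is $0$ or $\infty$, then \eqref{persist} is immediate from \eqref{Phi}. Otherwise let $q$ be the density of $\log V$. Since $a\le1/2$, Lemma \ref{stable}(i) shows that
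\[
\ell(s)=\frac{q(\log s-\log u)}{q(\log s-\log t)}
\]
is positive and increasing. Thus $g(s)\ell(s)\ge g(s)\ell(s_0)$ for all $s>0$, and
\[
Eg(Vu)=E\bigl[g(Vt)\ell(Vt)\bigr]\ge\ell(s_0)\,Eg(Vt).
\]
This proves \eqref{persist}.

Taking $c=1$ gives $\Phi\ge\Phi^*$ everywhere. We may then take $c=\Phi(t)/\Phi^*(t)$, which shows that $\Phi/\Phi^*$ is increasing. If $\chi_k(\bth)=\chi_k(\bth^*)$, subtract a small $\varepsilon>0$ from every $\theta_i$. Gap dominance is preserved and the inequality becomes strict. Letting $\varepsilon\downarrow0$ finishes the proof.

(iii) Let $\bth=(1,\dots,1,2)$. By continuity and strict monotonicity of $\chi_k$, there is $b\in(1,2)$ such that $\bth^*=(b,\dots,b)$ satisfies $\chi_k(\bth^*)=\chi_k(\bth)$. Since $\bth^*$ is constant, $\bth\gap\bth^*$. Put $g=\Psi-\Psi^*$. By \eqref{chi},
\[
\int_0^\infty g(s)s^{-1-a}\,ds=0 .
\]
We have $\Psi(s)\ge e^{-ks}$ and $\Psi^*(s)\le\binom nke^{-kbs}$, so $g(s)>0$ for large $s$. Lemma \ref{cross}(i) now gives $s_0\in(0,\infty)$ with $g<0$ on $(0,s_0)$ and $g\ge0$ on $(s_0,\infty)$. As $k<n$, \eqref{small} gives $g(s)=O(s^2)$ at $0$. Since $2a<2$, the following integral converges, and
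\[
I:=\int_0^\infty g(s)s^{-1-2a}\,ds=\int_0^\infty g(s)s^{-1-a}\bigl(s^{-a}-s_0^{-a}\bigr)\,ds<0 .
\]

Because $1<2a<2$, we have $\int_0^\infty(e^{-ys}-1+ys)s^{-1-2a}ds=C_2y^{2a}$ with $0<C_2<\infty$. Also $\sum_Bc_B\theta_B=\sum_Bc_B\theta_B^*=0$ by \eqref{small}. Hence
\[
I=C_2\sum_Bc_B\bigl(\theta_B^{2a}-(\theta_B^*)^{2a}\bigr).
\]
Expand \eqref{Phi} in powers of $t^a$. The first-order terms of $\Phi$ and $\Phi^*$ agree, so
\[
\Phi(t)-\Phi^*(t)=\frac{I}{2C_2}\,t^{2a}+O(t^{3a}).
\]
This is negative for small $t$, and the usual stochastic order fails.
\end{proof}

\section{Conclusions}

Under gap dominance, we extended the reversed hazard rate comparison of independent Fr\'echet samples from the maximum to every order statistic, with a necessary and sufficient criterion at each rank. Weak $f$-majorization alone cannot give such an extension, and gap dominance is necessary when the comparison must hold for all multiplicities. Under a Gumbel copula with $\beta>1$, and for ranks below the maximum, the tail coefficient decides the comparison of all gap-dominant pairs exactly when $\beta\ge2$. We have not found an exact criterion for the reversed hazard rate order of a fixed pair of samples without gap dominance, and for $1<\beta<2$ we have only a sufficient condition.

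\end{document}
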